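# Joint rounding and sharp semidefinite relaxation ratios for bi-quadratic optimization with ellipsoid constraints

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study bi-quadratic minimization over non-concentric ellipsoids, under the strict feasibility assumption on the origin used by Ling, Zhang and Qi (*Numer. Linear Algebra Appl.* 2012; **19**:113–131). We give a deterministic method that rounds the two blocks of a given feasible pair of the bi-linear semidefinite programming (SDP) relaxation jointly. Its ratio is the value of a moment problem in four scalar variables, and is the best possible in terms of the ranks of the pair and the offsets of the ellipsoids. If both ranks exceed one and some offset is nonzero, this ratio is strictly larger than the product of the best one-block ratios. We evaluate it exactly when the objective has no bi-linear term, and within a factor $14/13$ in general when both ranks are at least seven. We also find the first two terms of the best ratio as both numbers of constraints tend to infinity.

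KEY WORDS: bi-quadratic optimization; ellipsoid constraints; semidefinite programming relaxation; approximation ratio; deterministic rounding

## 1. INTRODUCTION

The subject of this paper is the bi-quadratic program

$$
\begin{aligned}
\min_{x\in\Re^n,\,y\in\Re^m}\quad & Q(x,y):=(\mathscr Axx^\top)\cdot yy^\top+x^\top Hy\\
\text{s.t.}\quad & \|F^kx+f^k\|^2\le\mu_k,\quad k\in\mathscr P,\\
& \|G^ly+g^l\|^2\le\eta_l,\quad l\in\mathscr Q,
\end{aligned}\tag{1}
$$

where $\mathscr P,\mathscr Q$ are finite, $\mu_k,\eta_l\in\{0,1\}$, and $\mathscr A=(a_{ijst})$ is a partially symmetric tensor acting by $(\mathscr AX)_{jt}=\sum_{i,s}a_{ijst}X_{is}$. A prime will always mark a quantity belonging to the $y$-block. Let $\tau\ge1$ and $\tau'\ge1$ count the indices with $\mu_k=1$ and $\eta_l=1$, and put

$$
\gamma:=\max_{k:\mu_k=1}\|f^k\|,\qquad \gamma':=\max_{l:\eta_l=1}\|g^l\|,\qquad W:=(1-\gamma)(1-\gamma').
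$$

We call $\gamma,\gamma'$ the offsets. Throughout, the origin is feasible and $\gamma,\gamma'<1$.

Let $B^k:=[F^k,f^k]^\top[F^k,f^k]-\mu_k\,\mathrm{diag}(0,\dots,0,1)$, and form $C^l$ likewise from $G^l,g^l,\eta_l$. The bi-linear SDP relaxation of (1) is

$$
\begin{aligned}
\min\quad & \phi(X,Y):=(\mathscr AX_1)\cdot Y_1+\hat x^\top H\hat y\\
\text{s.t.}\quad & B^k\cdot X\le0\ \ (k\in\mathscr P),\qquad C^l\cdot Y\le0\ \ (l\in\mathscr Q),\\
& X=\begin{bmatrix}X_1&\hat x\\ \hat x^\top&1\end{bmatrix}\succeq0,\qquad Y=\begin{bmatrix}Y_1&\hat y\\ \hat y^\top&1\end{bmatrix}\succeq0.
\end{aligned}\tag{2}
$$

With $\Sigma:=X_1-\hat x\hat x^\top\succeq0$, we have $\operatorname{rank}X=1+\operatorname{rank}\Sigma$, and the $k$th constraint reads

$$
\|F^k\hat x+f^k\|^2+\sigma_k^2\le\mu_k,\qquad \sigma_k^2:=\operatorname{Tr}\big(F^k\Sigma(F^k)^\top\big).\tag{3}
$$

The relaxation is itself NP-hard [1, 2], so the question is how much is lost in rounding a given feasible pair $(\bar X,\bar Y)$. Ling, Zhang and Qi [1, Theorem 3.1] obtained a feasible point of (1) with $Q(\bar x,\bar y)\le c\,\phi(\bar X,\bar Y)$ for the ratio

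$$
c=\frac{W^2}{(\sqrt\tau+\gamma)^2(\sqrt{\tau'}+\gamma')^2}.\tag{4}
$$

Their proof applies the rounding of Tseng [3] for quadratic programs to each block in turn. Homogeneous bi-quadratic problems were treated in [2, 4].

For one block, more is known. Logarithmic ratios were proved by Nemirovski *et al.* [5] for concentric ellipsoids, and by Ye [6] for a concave homogeneous objective. For general objectives, Hsia, Wang and Xu [7] replaced $\tau$ in Tseng's ratio by a rank bound of order $\sqrt\tau$. By randomization they also reached the sharp, logarithmic, order in $\tau$. Zhang and Xia [8] recently sharpened the Dikin ellipsoid guarantee, which concerns the range of the objective rather than the SDP value. Using [7] twice already gives the order $1/(\ln\tau\ln\tau')$ for fixed offsets, and we do not claim that order as new.

We show that the best ratio for (1) is in general not a product of one-block ratios, and we characterize it. Let $\bar r(\tau):=\lfloor(\sqrt{8\tau+9}-1)/2\rfloor$, and let $r,r'$ be real numbers with

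$$
r\ge\min\{\operatorname{rank}\bar X,\ \bar r(\tau),\ 1+2\ln(2\tau)\},\qquad r'\ge\min\{\operatorname{rank}\bar Y,\ \bar r(\tau'),\ 1+2\ln(2\tau')\}.\tag{5}
$$

We achieve a ratio $\rho=\rho(r,r',\gamma,\gamma')$ that cannot be improved over the class of pairs of ranks $r,r'$. For problems with $H=0$, the corresponding optimal ratio is

$$
\rho_1:=\frac{W^2}{(\sqrt r-\gamma)^2(\sqrt{r'}-\gamma')^2},\tag{6}
$$

in which the offsets carry the opposite sign to that in (4). For general $H$ and $r,r'\ge7$, we prove $\rho_2\le\rho\le\frac{14}{13}\rho_2$, where

$$
\rho_2:=\frac{W^2}{(\sqrt{rr'}-R)^2},\qquad R:=\sqrt{\gamma^2(r'-1)+\gamma'^2(r-1)+(1-W)^2}.\tag{7}
$$

Finally, put $L=2\ln\tau$ and $L'=2\ln\tau'$. As $\tau,\tau'\to\infty$, the best ratio depending only on $\tau,\tau',\gamma,\gamma'$ is

$$
\frac{W^2}{LL'}\left(1+2\sqrt{\frac{\gamma^2}{L}+\frac{\gamma'^2}{L'}}+O\Big(\frac{\ln L}{L}+\frac{\ln L'}{L'}\Big)\right).\tag{8}
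$$

The square-root term is absent from the product of the best one-block ratios.

Section 2 explains the limitation of block-by-block rounding. Section 3 presents the joint rounding, Section 4 evaluates its ratio, and Section 5 proves sharpness.

As for notation, $\mathscr S^n$ is the space of real symmetric $n\times n$ matrices, $X\cdot Y=\operatorname{Tr}(X^\top Y)$, and $e^i$ is the $i$th coordinate vector. We write $\kappa=r-1$ and $\kappa'=r'-1$. Running times count arithmetic operations, elementary functions and symmetric eigendecompositions over the reals.

## 2. MOTIVATION: THE LIMIT OF BLOCK-BY-BLOCK ROUNDING

For an integer $r\ge1$ and unit vectors $u\in\Re^r$, consider the constraints

$$
|u^\top x+\gamma(1-x_1)|\le1.\tag{9}
$$

Each has the form in (1), with $\mu_k=1$ and $\|f^k\|=\gamma$. The matrix $X$ with $\hat x=e^1$ and $X_1=I_r$ has rank $r$ and satisfies (3) for all of them, because $u_1^2+\sum_{i>1}u_i^2=1$.

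Together, the constraints (9) imply $\|x\|\le1-\gamma+\gamma x_1$, and hence

$$
-\|x\|^2+\gamma^2x_1^2+2\gamma(1-\gamma)x_1\ge-(1-\gamma)^2.
$$

The relaxed value of the left side at $X$ is $-(\kappa+(1-\gamma)^2)$. By compactness, finitely many constraints give the same lower bound up to any prescribed error. Thus no theorem for quadratic programs, stated in terms of rank and offset, has a ratio above $(1-\gamma)^2/(\kappa+(1-\gamma)^2)$. Two applications of such a theorem guarantee at most

$$
\rho_\times:=\frac{W^2}{\big(\kappa+(1-\gamma)^2\big)\big(\kappa'+(1-\gamma')^2\big)}.\tag{10}
$$

This example uses a linear term, which forces the rounding to control the mean of $x$. In (2), however, the two means enter the objective only through $\hat x^\top H\hat y$. A joint rounding therefore needs to control only their product. It can move $x$ toward $\hat x$ in one candidate solution and $y$ toward $\hat y$ in another, and these are the directions in which the ellipsoids leave the most room.

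## 3. JOINT ROUNDING OF THE SDP RELAXATION OF (1)

We keep the hypothesis of [1].

*Assumption 1*
The origin is feasible for (1), and $\gamma,\gamma'<1$.

In particular, $f^k=0$ whenever $\mu_k=0$. Define

$$
\mathscr D_\gamma:=\{(s,t): t\ge0,\ \sqrt{s^2+t^2}\le1-\gamma+\gamma s\},\qquad \mathscr Z:=\mathscr D_\gamma\times\mathscr D_{\gamma'}.
$$

The set $\mathscr D_\gamma$ is compact, contains the origin, and lies in the unit disc. For $z=(s,t,s',t')\in\mathscr Z$, let

$$
\Pi(z):=(s^2s'^2,\ s^2t'^2,\ t^2s'^2,\ t^2t'^2,\ ss'),\qquad \bar\Pi:=(1,\ \kappa',\ \kappa,\ \kappa\kappa',\ 1).
$$

A *scheme* is a finite family of points $z_i\in\mathscr Z$ with weights $\nu_i\ge0$ such that $\sum_i\nu_i\Pi(z_i)=\bar\Pi$. Its *mass* is $\sum_i\nu_i$. Set

$$
\rho:=\max\{c\ge0:\ c\,\bar\Pi\in\operatorname{conv}\Pi(\mathscr Z)\}.\tag{11}
$$

Schemes exist by Theorem 4.1(a), so $\rho>0$ and $1/\rho$ is the least mass of a scheme. By Carathéodory's theorem, six points suffice to attain it. Deleting the fifth coordinate of $\Pi$ and $\bar\Pi$ defines *reduced schemes* and a number $\rho^0$ in the same way.

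Three lemmas are needed. They are stated for the $x$-block and apply equally to the $y$-block. The first is the rank reduction of Pataki [9], also used in [7], in a form that requires neither optimality nor boundedness.

*Lemma 3.1*
Under Assumption 1, let $X$ be feasible for the $x$-block of (2), and let $M\in\mathscr S^{n+1}$. One can find in polynomial time a feasible $\tilde X$ with $M\cdot\tilde X\le M\cdot X$ and $\operatorname{rank}\tilde X\le\min\{\operatorname{rank}X,\bar r(\tau)\}$.

*Proof*
Write $X=UU^\top$, where $U$ has $d$ independent columns, and suppose $d>\bar r(\tau)$. Then $d(d+1)/2>\tau+1$. Hence there is a nonzero $\Delta\in\mathscr S^d$ such that $D=U\Delta U^\top$ satisfies $D_{n+1,n+1}=0$ and $B^k\cdot D=0$ whenever $\mu_k=1$. If $\mu_k=0$, then $B^k\succeq0$, so $B^kU=0$ and again $B^k\cdot D=0$.

Choose the sign of $\Delta$ so that $M\cdot D\le0$ and, in case of equality, so that $\Delta$ has a negative eigenvalue. If $\lambda_{\min}(\Delta)<0$, replace $X$ by $X-D/\lambda_{\min}(\Delta)$ and repeat. This keeps feasibility, lowers the rank, and does not increase the objective.

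Otherwise $D\succeq0$, $M\cdot D<0$, and the last row of $D$ vanishes. The spectral decomposition of $D$ then gives a vector $(v,0)$ on which the quadratic form $M$ is negative, with $F^kv=0$ for all $k$. For large $t$, the rank-one matrix generated by $(tv,1)$ has the required properties. □

The second lemma combines the diagonalization device of [5] with the hyperbolic cosine potential of Spencer [10], in the Hilbert space form found in Pinelis [11].

*Lemma 3.2*
Let $X$ be feasible for the $x$-block of (2), let $A\in\mathscr S^n$, and let $\kappa\ge\min\{\operatorname{rank}\Sigma,2\ln(2\tau)\}$. One can find in deterministic polynomial time a vector $\xi$ with

$$
\xi^\top A\xi=A\cdot\Sigma\qquad\text{and}\qquad\|F^k\xi\|^2\le\kappa\sigma_k^2\quad(k\in\mathscr P).
$$

*Proof*
Let $d=\operatorname{rank}\Sigma$. Factor $\Sigma=VV^\top$ with $d$ columns and diagonalize $V^\top AV$. This gives $\Sigma=\sum_{i=1}^dv_iv_i^\top$ with $v_i^\top Av_j=0$ for $i\ne j$. For any signs $\varepsilon_i$, the vector $\xi=\sum_i\varepsilon_iv_i$ satisfies $\xi^\top A\xi=A\cdot\Sigma$. The Cauchy–Schwarz inequality gives $\|F^k\xi\|^2\le d\sigma_k^2$.

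It remains to choose signs for which $d$ can be replaced by $b^2:=2\ln(2\tau)$. By (3), at most $\tau$ indices have $\sigma_k>0$. For these, put $w_{ki}=bF^kv_i/\sigma_k$, so that $\sum_i\|w_{ki}\|^2=b^2$. Any two vectors $u,w$ satisfy

$$
\tfrac12\big(\cosh\|u+w\|+\cosh\|u-w\|\big)\le\cosh\|u\|\cosh\|w\|.
$$

Indeed, $\cosh\sqrt{\cdot}$ is convex, so for fixed norms the left side is largest for parallel vectors, where equality holds. We can therefore choose $\varepsilon_1,\varepsilon_2,\dots$ successively so that

$$
\Psi_j:=\sum_{k:\sigma_k>0}\cosh\Big\|\sum_{i\le j}\varepsilon_iw_{ki}\Big\|\ \prod_{i>j}\cosh\|w_{ki}\|
$$

never increases. Then $\Psi_d\le\Psi_0\le\tau e^{b^2/2}=\frac12e^{b^2}$. Since $\cosh x\ge\frac12e^x$, each such $k$ satisfies $b\|F^k\xi\|/\sigma_k\le b^2$. □

*Lemma 3.3*
Under Assumption 1, let $X$ and $\kappa$ be as in Lemma 3.2. Put $S=\Sigma/\kappa$, with $S=0$ if $\kappa=0$. For any $(s,t)\in\mathscr D_\gamma$, $A\in\mathscr S^n$ and $b\in\Re^n$, one can find in deterministic polynomial time a point $x$ satisfying the $x$-constraints of (1) and

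$$
x^\top Ax+b^\top x\le A\cdot(s^2\hat x\hat x^\top+t^2S)+s\,b^\top\hat x.\tag{12}
$$

*Proof*
Let $\zeta=\xi/\sqrt\kappa$ with $\xi$ from Lemma 3.2, and let $\zeta=0$ if $\kappa=0$. The average of the left side of (12) over the two points $x=s\hat x\pm t\zeta$ equals the right side, so one of them satisfies (12). For both points,

$$
F^kx+f^k=s(F^k\hat x+f^k)\pm tF^k\zeta+(1-s)f^k.
$$

If $\mu_k=0$, all three terms vanish by (3). If $\mu_k=1$, then (3) and $s\le1$ give

$$
\|F^kx+f^k\|\le|s|\,\|F^k\hat x+f^k\|+t\sigma_k+\gamma(1-s)\le\sqrt{s^2+t^2}+\gamma(1-s)\le1.\qquad\square
$$

We come to the main result.

*Theorem 3.1*
Under Assumption 1, let $(\bar X,\bar Y)$ be feasible for (2), and let $r,r'$ satisfy (5). Then (1) has a feasible point with

$$
Q(\bar x,\bar y)\le\rho\,\phi(\bar X,\bar Y).
$$

More precisely, given a scheme of mass $N$, a feasible point with $Q(\bar x,\bar y)\le\phi(\bar X,\bar Y)/N$ can be found in deterministic polynomial time. If $H=0$, the same statements hold with $\rho^0$ and reduced schemes.

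*Proof*
Apply Lemma 3.1 to the first matrix with the second fixed, and then to the second with the first fixed. This does not increase $\phi$. By (5), we may therefore assume that Lemma 3.3 applies to both blocks, with parameters $\kappa$ and $\kappa'$.

Write $\bar X_1=\hat x\hat x^\top+\kappa S$ and $\bar Y_1=\hat y\hat y^\top+\kappa'S'$, and define

$$
v:=\big((\mathscr A\hat x\hat x^\top)\cdot\hat y\hat y^\top,\ (\mathscr A\hat x\hat x^\top)\cdot S',\ (\mathscr AS)\cdot\hat y\hat y^\top,\ (\mathscr AS)\cdot S',\ \hat x^\top H\hat y\big).
$$

Then $\phi(\bar X,\bar Y)=v^\top\bar\Pi=\sum_i\nu_iv^\top\Pi(z_i)$. Hence some point $z=(s,t,s',t')$ of the scheme satisfies $v^\top\Pi(z)\le\phi(\bar X,\bar Y)/N$. When $H=0$ we have $v_5=0$, so a reduced scheme suffices for this step.

Put $X_z=s^2\hat x\hat x^\top+t^2S$ and $Y_z=s'^2\hat y\hat y^\top+t'^2S'$. Then

$$
v^\top\Pi(z)=(\mathscr AX_z)\cdot Y_z+ss'\,\hat x^\top H\hat y.
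$$

Lemma 3.3, applied to the quadratic function $x\mapsto(\mathscr Axx^\top)\cdot Y_z+s'x^\top H\hat y$, gives a feasible $\bar x$ with

$$
(\mathscr A\bar x\bar x^\top)\cdot Y_z+s'\bar x^\top H\hat y\le v^\top\Pi(z).
$$

Applying it in the other block to $y\mapsto Q(\bar x,y)$ gives a feasible $\bar y$ for which $Q(\bar x,\bar y)$ is at most the left side. A scheme of least mass yields the ratio $\rho$. □

*Corollary 3.1*
Under Assumption 1, suppose that (2) attains its optimal value $\phi_{\min}$, and let $r,r'$ satisfy (5) for an optimal pair. Then the optimal value $v_{bqp}$ of (1) satisfies $\phi_{\min}\le v_{bqp}\le\rho\,\phi_{\min}$.

## 4. EVALUATION OF THE RATIO

In this section, $r,r'\ge1$ are real and $\gamma,\gamma'\in[0,1)$. For $\omega,\omega'\in[-1,1]$, let $z(\omega,\omega')\in\mathscr Z$ be the point with

$$
(s,t)=\frac{1-\gamma}{1-\gamma\omega}\big(\omega,\sqrt{1-\omega^2}\big),\qquad (s',t')=\frac{1-\gamma'}{1-\gamma'\omega'}\big(\omega',\sqrt{1-\omega'^2}\big).
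$$

With $\lambda:=W/((1-\gamma\omega)(1-\gamma'\omega'))$, we have

$$
\Pi(z(\omega,\omega'))=\lambda^2\Big(\omega^2\omega'^2,\ \omega^2(1-\omega'^2),\ (1-\omega^2)\omega'^2,\ (1-\omega^2)(1-\omega'^2),\ \frac{\omega\omega'}{\lambda}\Big).\tag{13}
$$

We shall repeatedly use the identity

$$
(u+v-uv)^2=u^2+v^2-u^2v^2+2uv(1-u)(1-v).\tag{14}
$$

At $(u,v)=(\gamma,\gamma')$, it shows that the number $R$ in (7) satisfies

$$
R^2=\gamma^2r'+\gamma'^2r-\gamma^2\gamma'^2+2\gamma\gamma'W.\tag{15}
$$

Put $\alpha=\gamma/\sqrt r$, $\alpha'=\gamma'/\sqrt{r'}$, $\theta=R/\sqrt{rr'}$ and $\delta=W/\sqrt{rr'}$. Then

$$
\theta^2=\alpha^2+\alpha'^2-\alpha^2\alpha'^2+2\alpha\alpha'\delta.\tag{16}
$$

Since $0<\delta\le(1-\alpha)(1-\alpha')$, comparison with (14) gives

$$
\max\{\alpha,\alpha'\}\le\theta\le\alpha+\alpha'-\alpha\alpha'<1.\tag{17}
$$

In particular, $\rho_2$ is well defined. Finally, for $h\in[0,1]$, let

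$$
\Lambda(h):=\kappa'\big(\sqrt{1+h\kappa}-\gamma\big)^2+\kappa\big(\sqrt{1+(1-h)\kappa'}-\gamma'\big)^2,\qquad \rho_3:=\frac{W^2}{W^2+\min_h\Lambda(h)}.
$$

The function $\Lambda$ is convex. Its minimum is attained at an endpoint or at a solution of the linear equation $\gamma^2(1+(1-h)\kappa')=\gamma'^2(1+h\kappa)$.

*Theorem 4.1*
The following statements hold.

(a) An explicit three-point scheme has mass $1/\rho_3$, and $\rho\ge\rho_3\ge\rho_\times$. Moreover, $\rho_3>\rho_\times$ if $r,r'>1$ and $\gamma+\gamma'>0$.

(b) If $r,r'\ge7$, an explicit two-point scheme has mass $1/\rho_2$, so $\rho\ge\rho_2$.

(c) For all $r,r'\ge1$,

$$
\rho\le\Big(1+\frac{\gamma\gamma'}{1+2\sqrt{\kappa\kappa'}}\Big)\rho_2.
$$

*Proof*
(a) Put $u=1+h\kappa$ and $u'=1+(1-h)\kappa'$. Take the points $(1,0,1,0)$, $z(1/\sqrt u,0)$ and $z(0,1/\sqrt{u'})$, with respective weights

$$
1,\qquad \kappa'(\sqrt u-\gamma)^2/W^2,\qquad \kappa(\sqrt{u'}-\gamma')^2/W^2.
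$$

By (13), their weighted images under $\Pi$ are

$$
(1,0,0,0,1),\qquad(0,\kappa',0,h\kappa\kappa',0),\qquad(0,0,\kappa,(1-h)\kappa\kappa',0).
$$

These sum to $\bar\Pi$, and the mass is $1+\Lambda(h)/W^2$. Expanding the squares gives

$$
W^2+\Lambda(h)=\big(\kappa+(1-\gamma)^2\big)\big(\kappa'+(1-\gamma')^2\big)-2\gamma\kappa'(\sqrt u-1)-2\gamma'\kappa(\sqrt{u'}-1).
$$

Taking $h=1/2$ proves both comparisons with $\rho_\times$.

(b) By symmetry, assume $\alpha\ge\alpha'$. We construct a two-point random variable $(\omega,\omega')\in[-1,1]^2$ on which $\lambda$ has the constant value $W/(1-\theta)$, and such that

$$
\omega'^2=\frac1{r'},\qquad E[\omega^2]=\frac1r,\qquad E[\omega\omega']=\frac{\lambda}{rr'}.\tag{18}
$$

By (13), this gives $E[\Pi]=(\lambda^2/(rr'))\bar\Pi=\rho_2\bar\Pi$. Dividing the probabilities by $\rho_2$ then yields the scheme.

If $\alpha'=0$, then $\theta=\alpha$. Take $\omega=1/\sqrt r$ and $\omega'=\pm1/\sqrt{r'}$, where the sign has mean $\lambda/\sqrt{rr'}$. This is possible because $\lambda=(1-\gamma)/(1-\alpha)\le1$.

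If $\alpha'>0$, take

$$
\omega'_\pm=\pm\frac1{\sqrt{r'}},\qquad \gamma\omega_\pm=\frac{\theta\mp\alpha'}{1\mp\alpha'}.
$$

Both points satisfy $(1-\gamma\omega)(1-\gamma'\omega')=1-\theta$. By (17), $0\le\gamma\omega_+\le\alpha\le\gamma\omega_-$. Since $\delta\le1/7$, equation (16) gives $\theta\le4\alpha/\sqrt7$, and therefore

$$
\gamma\omega_-\le\theta+\alpha'\le(1+4/\sqrt7)\,\alpha<\sqrt7\,\alpha\le\gamma.
$$

Thus $0\le\omega_+\le1/\sqrt r\le\omega_-\le1$, and we can choose the probabilities so that $E[\omega^2]=1/r$. Taking expectations in (14) at $(u,v)=(\gamma\omega,\gamma'\omega')$ gives

$$
\theta^2=\alpha^2+\alpha'^2-\alpha^2\alpha'^2+2\gamma\gamma'(1-\theta)E[\omega\omega'].
$$

Comparison with (16) yields $(1-\theta)E[\omega\omega']=W/(rr')$, which is the last condition in (18).

(c) Regard a scheme of mass $N$ as a measure $\nu$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Put

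$$
a=\sqrt{s^2+t^2},\qquad a'=\sqrt{s'^2+t'^2},\qquad w=(a-\gamma s)(a'-\gamma's').
$$

On $\mathscr Z$ we have $0\le w\le W$. With $\Delta:=\|W-w\|_\nu$, it follows that

$$
\|w\|_\nu^2+\Delta^2\le W^2N.\tag{19}
$$

The homogeneous form of (14) is

$$
(aa'-w)^2=\gamma^2s^2a'^2+\gamma'^2a^2s'^2-\gamma^2\gamma'^2s^2s'^2+2\gamma\gamma'ss'w.
$$

The integrals of $a^2a'^2$, $s^2a'^2$, $a^2s'^2$, $s^2s'^2$ and $ss'$ are $rr'$, $r'$, $r$, $1$ and $1$, respectively. By (15) and the Cauchy–Schwarz inequality,

$$
\|aa'-w\|_\nu^2=R^2-2\gamma\gamma'\!\int ss'(W-w)\,d\nu\le R^2+2\gamma\gamma'\Delta\le(R+\beta\Delta)^2,
$$

where $\beta=\gamma\gamma'/R$, with $\beta=0$ if $\gamma\gamma'=0$. The triangle inequality and (19) now give

$$
\sqrt{rr'}-R\le\|w\|_\nu+\beta\Delta\le W\sqrt{(1+\beta^2)N}.
$$

Thus $1/N\le(1+\beta^2)\rho_2$. Finally, $1-W\ge\max\{\gamma,\gamma'\}$, so (7) gives $R^2\ge\gamma\gamma'(1+2\sqrt{\kappa\kappa'})$. This bounds $\beta^2$ as required. □

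Without the bi-linear term, the moment problem can be solved exactly.

*Theorem 4.2*
For all $r,r'\ge1$, we have $\rho^0=\rho_1$, and a one-point reduced scheme attains this value.

*Proof*
By (13), the point $z(1/\sqrt r,1/\sqrt{r'})$ with weight $1/\rho_1$ is a reduced scheme. Conversely, let $\nu$ be a reduced scheme of mass $N$, and define $a,a',w$ as above. Since $\|w\|_\nu^2\le W^2N$, it suffices to prove

$$
\|w\|_\nu^2\ge(\sqrt r-\gamma)^2(\sqrt{r'}-\gamma')^2.\tag{20}
$$

Put $\ell=(1-\alpha)(a^2-\gamma\sqrt r\,s^2)$, and define $\ell'$ likewise. Then

$$
(a-\gamma s)^2-\ell=\alpha(a-\sqrt r\,s)^2\ge0,
$$

and similarly for $\ell'$. If $\gamma^2r\le1$, then $\ell\ge0$, so $w^2\ge\ell\,(a'-\gamma's')^2\ge\ell\ell'$. The integral of $\ell\ell'$ equals the right side of (20). The case $\gamma'^2r'\le1$ is symmetric.

Suppose now that $\gamma^2r>1$ and $\gamma'^2r'>1$, so that $\kappa,\kappa'>0$. Write $\gamma=\tanh\chi$, and for $u\ge0$ define

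$$
\psi_\gamma(u):=\min_{0\le v\le u}\big(\sqrt{1+v}-\gamma\sqrt v\big)^2=\frac{\cosh^2\big(\max\{\chi-\operatorname{arsinh}\sqrt u,\,0\}\big)}{\cosh^2\chi}.
$$

The argument of $\cosh$ in the numerator is nonnegative, convex and nonincreasing in $u$. Hence $\ln\psi_\gamma$ is convex and nonincreasing. Also, $(a-\gamma s)^2\ge t^2\psi_\gamma(s^2/t^2)$ for $t>0$.

Under the probability measure $t^2t'^2\,d\nu/(\kappa\kappa')$, we have $E[s^2/t^2]\le1/\kappa$ and $E[s'^2/t'^2]\le1/\kappa'$. The product $\psi_\gamma(u)\psi_{\gamma'}(u')$ is log-convex, hence jointly convex, and is nonincreasing in each variable. Jensen's inequality gives

$$
\|w\|_\nu^2\ge\kappa\,\psi_\gamma(1/\kappa)\cdot\kappa'\,\psi_{\gamma'}(1/\kappa').
$$

The condition $\gamma^2r>1$ means $1/\kappa<\sinh^2\chi$, so $\kappa\,\psi_\gamma(1/\kappa)=(\sqrt r-\gamma)^2$. The same holds in the other block, and (20) follows. □

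*Remark 4.1*
We may take $r=\bar r(\tau)\le\tau$ and $r'=\bar r(\tau')\le\tau'$. Hence $\rho_3$ is never below (4), and it is strictly larger unless $\gamma=\gamma'=0$ and $\tau,\tau'\le2$. For $r=r'=2$ and $\gamma=\gamma'\to1$, the quotient $\rho_3/\rho_\times$ tends to $5+2\sqrt6\approx9.9$.

The table lists $W^2$ divided by each ratio, so smaller is better. It uses $\gamma=\gamma'=0.9$, $\tau=\tau'$ and $r=r'=\min\{\bar r(\tau),1+2\ln(2\tau)\}$.

| $\tau$ | Ratio (4) | Product (10) | Theorem 4.1 |
|---|---|---|---|
| 2 | 28.7 | 1.02 | 0.211 |
| 10 | 272 | 9.06 | 2.78 |
| 1000 | $1.12\times10^6$ | 231 | 124 |

## 5. SHARPNESS OF THE RATIO

We first show that no rounding method can improve Theorem 3.1 in terms of ranks and offsets.

*Theorem 5.1*
Let $r,r'\ge1$ be integers, let $\gamma,\gamma'\in[0,1)$, and let $c>\rho$. There is an instance of (1) with these offsets and a compact feasible set, satisfying Assumption 1, together with a feasible pair $(\bar X,\bar Y)$ of ranks $r,r'$, such that $\phi(\bar X,\bar Y)<0$ and

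$$
Q(x,y)>c\,\phi(\bar X,\bar Y)\qquad\text{for every feasible }(x,y).
$$

For $c>\rho_1$, such an instance exists with $H=0$.

*Proof*
By (11), the point $c\bar\Pi$ lies outside the compact convex set $\operatorname{conv}\Pi(\mathscr Z)$. Hence some $v\in\Re^5$ satisfies $v^\top\Pi(z)>c\,v^\top\bar\Pi$ for all $z\in\mathscr Z$. Taking $z=0$ shows that $v^\top\bar\Pi<0$.

Write $x=(s,\xi)\in\Re\times\Re^{r-1}$ and $y=(s',\xi')\in\Re\times\Re^{r'-1}$, and set

$$
Q(x,y):=v^\top\Pi(s,\|\xi\|,s',\|\xi'\|).
$$

This polynomial has the form required in (1). The pair with $\hat x=e^1$, $\bar X_1=I_r$, $\hat y=e^1$ and $\bar Y_1=I_{r'}$ has ranks $r,r'$ and value $\phi=v^\top\bar\Pi$.

Consider all constraints (9) and their analogues for $y$. By Section 2, the pair satisfies their relaxations, and together they force $(s,\|\xi\|,s',\|\xi'\|)\in\mathscr Z$. They therefore exclude every point with $Q\le c\phi$.

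The constraints with $u=\pm e^i$ confine $(x,y)$ to a compact cube. The points of this cube with $Q\le c\phi$ form a compact set, so finitely many further constraints exclude them all. This gives the instance.

For $c>\rho_1=\rho^0$, separate in the first four coordinates only. Then $v_5=0$, and so $H=0$. □

To control the number of constraints, we use a standard random covering of the sphere by caps; compare Rogers [12].

*Lemma 5.1*
For every sufficiently large real $\kappa$, there are an integer $d$ and at most $\kappa^5e^{\kappa/2}$ unit vectors $u^k\in\Re^d$ such that $\max_k(u^k)^\top\xi\ge\sqrt{\kappa/d}\,\|\xi\|$ for all $\xi\in\Re^d$.

*Proof*
Let $d=\lceil\kappa^2\rceil$ and $h=\sqrt{\kappa/d}$. Fix a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points. For a net point $v$ and a uniformly random unit vector $u$, the density of $u^\top v$ on $[-1,1]$ is $c_d(1-x^2)^{(d-3)/2}$, where $c_d\ge1/2$.

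For large $\kappa$, we have $d(h+2/d)^2\le\kappa+1$. Using $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, we obtain

$$
\operatorname{Prob}\{u^\top v\ge h+1/d\}\ge\frac1{2d}\Big(1-\frac{\kappa+1}{d}\Big)^{d/2}\ge\frac{e^{-\kappa/2-2}}{2d}.
$$

Draw $\lfloor\kappa^5e^{\kappa/2}\rfloor$ vectors independently. For large $\kappa$, the probability that some net point satisfies this inequality with none of them is at most $(3d)^de^{-\kappa^3/20}<1$. Passing from the net to the whole sphere loses at most $1/d$. □

Let $c^*(\tau,\tau',\gamma,\gamma')$ be the supremum of the ratios valid for every feasible pair of every instance that has these parameters and satisfies Assumption 1. The dimensions are unrestricted.

*Theorem 5.2*
As $\min\{\tau,\tau'\}\to\infty$, the number $c^*(\tau,\tau',\gamma,\gamma')$ has the expansion (8), uniformly in $\gamma,\gamma'\in[0,1)$. The two-point scheme of Theorem 4.1(b) achieves this expansion.

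*Proof*
For the lower bound, take $r=1+2\ln(2\tau)$ and $r'=1+2\ln(2\tau')$. Theorems 3.1 and 4.1(b) give

$$
c^*\ge\rho_2=\frac{W^2}{rr'(1-\theta)^2}.
$$

By (16), $|\theta-\sqrt{\alpha^2+\alpha'^2}|\le\sqrt{2/(rr')}$. Since $r=L+O(1)$ and $r'=L'+O(1)$, the ratio $\rho_2$ has the expansion (8).

For the upper bound, take instead $\kappa=L-12\ln L$, and let $u^k\in\Re^d$ be given by Lemma 5.1. On $x=(s,\xi)\in\Re\times\Re^d$, impose

$$
|s|\le1,\qquad|(u^k)^\top\xi+\gamma(1-s)|\le1\quad\text{for all }k.\tag{21}
$$

There are at most $1+\tau/L\le\tau$ constraints, and we repeat some to obtain exactly $\tau$. With $t:=\sqrt{\kappa/d}\,\|\xi\|$, every feasible point satisfies $0\le t\le1-\gamma+\gamma s$. The matrix $\bar X$ with $\hat x=e^1$ and $\bar X_1=I_{d+1}$ satisfies (3). It assigns the relaxed values $1,1,\kappa$ to $s,s^2,t^2$. Construct the $y$-block in the same way, with $\kappa'=L'-12\ln L'$.

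Put $\vartheta=\sqrt{\gamma^2/\kappa+\gamma'^2/\kappa'}$, which is less than $1$ for large $\tau,\tau'$. If $\vartheta=0$, the objective $Q=-t^2t'^2$ satisfies $Q\ge-1$ and $\phi=-\kappa\kappa'$, which suffices. Otherwise, let $b=1/\vartheta-1>0$ and

$$
Q:=-\frac{b}{1+b}\,t^2t'^2+b\big(\gamma^2s^2t'^2+\gamma'^2t^2s'^2\big)+b^2\gamma^2\gamma'^2s^2s'^2+2bW\gamma\gamma'ss'.
$$

This has the form required in (1). We claim that $Q\ge-W^2$ on the feasible set.

Put $\sigma=\gamma s/(1-\gamma)$ and $T=t^2/(1-\gamma)^2$, and define $\sigma',T'$ likewise. Then $0\le T\le(1+\sigma)^2$, $0\le T'\le(1+\sigma')^2$, and

$$
1+\frac{Q}{W^2}=-\frac{b}{1+b}TT'+b(\sigma^2T'+\sigma'^2T)+(1+b\sigma\sigma')^2.
$$

The right side is affine in each of $T$ and $T'$, so it suffices to check the four corners. It is nonnegative whenever $TT'=0$. At $T=(1+\sigma)^2$ and $T'=(1+\sigma')^2$, it equals

$$
\frac{\big(1-b(\sigma+\sigma'+\sigma\sigma')\big)^2}{1+b}+(b+b^2)\sigma^2\sigma'^2\ge0.
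$$

This proves the claim.

On the other hand,

$$
-\phi(\bar X,\bar Y)=\kappa\kappa'(1-\vartheta)^2-(b\gamma\gamma')^2-2W\,b\gamma\gamma'.
$$

Since $\vartheta^2\ge2\gamma\gamma'/\sqrt{\kappa\kappa'}$ and $b\le1/\vartheta$, we have $(b\gamma\gamma')^2\le\sqrt{\kappa\kappa'}/2$. Also, $2Wb\gamma\gamma'\le1+(b\gamma\gamma')^2$. Therefore, for large $\tau,\tau'$,

$$
c^*\le\frac{W^2}{\kappa\kappa'(1-\vartheta)^2-\sqrt{\kappa\kappa'}-1}.
$$

Substituting the values of $\kappa$ and $\kappa'$ gives (8), with absolute implied constants. □

*Remark 5.1*
(a) On the set (21), the quadratic function $-t^2+\gamma^2s^2+2\gamma(1-\gamma)s$ is at least $-(1-\gamma)^2$, while its relaxed value is at most $1-\kappa$. Hence, for large $\tau$, every one-block ratio is at most $(1-\gamma)^2/(L-12\ln L-1)$. A product of two such ratios therefore cannot produce the square-root term in (8). For fixed $\gamma,\gamma'>0$, that term dominates the error term.

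(b) The examples in Theorems 5.1 and 5.2 also bound the ratio for optimal pairs of (2), because $\phi_{\min}\le\phi(\bar X,\bar Y)<0$.

(c) We have not obtained a closed form for $\rho$ when $\gamma\gamma'>0$. In that case it is characterized by (11) and estimated by Theorem 4.1. The instances in Theorem 5.1 may need many constraints, so we make no claim of optimality for fixed small $\tau,\tau'$.

## REFERENCES

1. Ling C, Zhang X, Qi L. Semidefinite relaxation approximation for multivariate bi-quadratic optimization with quadratic constraints. *Numerical Linear Algebra with Applications* 2012; **19**:113–131.
2. Ling C, Nie J, Qi L, Ye Y. Bi-quadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM Journal on Optimization* 2009; **20**:1286–1310.
3. Tseng P. Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation. *SIAM Journal on Optimization* 2003; **14**:268–283.
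4. Zhang X, Ling C, Qi L. Semidefinite relaxation bounds for bi-quadratic optimization problems with quadratic constraints. *Journal of Global Optimization* 2011; **49**:293–311.
5. Nemirovski A, Roos C, Terlaky T. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 1999; **86**:463–473.
6. Ye Y. Approximating global quadratic optimization with convex quadratic constraints. *Journal of Global Optimization* 1999; **15**:1–17.
7. Hsia Y, Wang S, Xu Z. Improved semidefinite approximation bounds for nonconvex nonhomogeneous quadratic optimization with ellipsoid constraints. *Operations Research Letters* 2015; **43**:378–383.
8. Zhang T, Xia Y. Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities. arXiv:2612.34341, 2026.
9. Pataki G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research* 1998; **23**:339–358.
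10. Spencer J. Balancing games. *Journal of Combinatorial Theory, Series B* 1977; **23**:68–74.
11. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 1994; **22**:1679–1706.
12. Rogers CA. Covering a sphere with spheres. *Mathematika* 1963; **10**:157–164.
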